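# THE ALMOST SURE BAYESIAN BOOTSTRAP FOR U-PROCESSES: A NECESSARY AND SUFFICIENT CONDITION UNDER AN ENVELOPE MOMENT ASSUMPTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\mathcal F$ be a countable class of symmetric kernels of order $m\ge2$ whose envelope satisfies a moment condition weaker than square integrability. We determine when the Bayesian bootstrapped U-process and the Dirichlet U-process over $\mathcal F$, normalized by $\sqrt n$, converge conditionally to the usual Gaussian limit for almost every sample. This happens if and only if the U-process satisfies the central limit theorem and a series of iterated logarithm type converges. No entropy condition is assumed. The series condition, which has no counterpart for empirical processes, cannot be dropped: a uniformly bounded non-degenerate class can satisfy the central limit theorem without satisfying its almost sure bootstrap version. For VC-type classes the envelope condition alone is sufficient.

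*Key words and phrases:* Bayesian bootstrap, conditional central limit theorem, Dirichlet U-process, Hájek projection, law of the iterated logarithm.

## 1. Introduction

A U-process is a family of U-statistics indexed by a class of kernels. Its Gaussian limit, studied by Nolan and Pollard (1988) and Arcones and Giné (1993), depends on the unknown law of the data and is usually estimated by resampling. Arcones and Giné (1994) treat Efron's bootstrap for VC classes. Zhang (2001) treats the Bayesian bootstrap of Rubin (1981) and Lo (1987), and proves conditional convergence for almost every sample when the class is VC-subgraph with a square integrable envelope. Davezies, D'Haultfœuille and Guyonvarch (2021) obtain almost sure results for multinomial and multiplier bootstraps of exchangeable arrays, which include U-processes, under a uniform entropy condition and a square integrable envelope. They also show, under moment assumptions, that convergence of their multinomial bootstrap implies the central limit theorem (CLT). Chen and Kato (2020) and Han (2022) prove bootstrap limit theorems in probability, the latter for degenerate kernels and exchangeable weights, again under entropy conditions.

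For empirical processes, entropy conditions are known to be superfluous. Giné and Zinn (1990) show that Efron's bootstrap converges almost surely exactly when the class is Donsker and its centered envelope is square integrable. Præstgaard and Wellner (1993) extend the sufficiency to exchangeable weights, including the Bayesian ones. One might therefore expect that the VC assumption in Zhang's theorem could be replaced by the CLT for the U-process.

We show that this is false, even for bounded kernels of order two, and we identify the missing condition. For countable classes whose envelope satisfies Condition 1 below, Theorem 2.1 gives necessary and sufficient conditions for Zhang's conclusion. For bounded classes the answer is particularly simple. The CLT must hold, and the empirical estimate of the first projection must converge in $L_2$, uniformly over the class, at a rate faster than $(\log\log n)^{-1/2}$. Condition 1 is weaker than a second moment, so the result also improves on Zhang's for VC classes.

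Several ingredients of the proof come from earlier work. The series criterion, and the use of a Fuk–Nagaev inequality in one direction and a normal approximation in the other, follow the treatment of the law of the iterated logarithm by Einmahl and Li (2008). The moment exponents are those of the Marcinkiewicz law of Giné and Zinn (1992), and truncation along sections appears in Latała and Zinn (2000). The main difficulty is that the lower bound involves a supremum of expectations, whereas the upper bound involves the expectation of a supremum. For Gaussian chaos, this gap is the subject of a conjecture of Adamczak, Latała and Meller (2020), recently proved by Zhao (2026). We do not use that result. Lemma 7 closes the gap in our setting by a recursion in the sample size.

Section 2 states the theorem and two corollaries. Section 3 gives an application to testing and two counterexamples. All proofs are in Section 4.

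## 2. Almost Sure Convergence of Bayesian Bootstrapped and Dirichlet U-processes

Let $\mathbf X=(X_1,X_2,\dots)$ be i.i.d. with law $P$ on a measurable space $S$. Let $Z_1,Z_2,\dots$ be i.i.d. standard exponential variables independent of $\mathbf X$, and put $V_i=Z_i/\sum_{j\le n}Z_j$. For a function $f$ on $S^k$, $Pf$ denotes its integral with respect to $P^k$.

Fix $m\ge2$. Let $\mathcal F$ be a countable class of symmetric measurable functions on $S^m$ with a finite, symmetric, measurable envelope $F$. The norm of $\ell^\infty(\mathcal F)$ is written $\|\cdot\|$. With sums over the $m$-tuples of distinct indices in $\{1,\dots,n\}$, set
$$U_nf=\frac{(n-m)!}{n!}\sum f(X_{i_1},\dots,X_{i_m}),\qquad U_{n,z}f=\frac{(n-m)!}{n!}\sum Z_{i_1}\cdots Z_{i_m}f(X_{i_1},\dots,X_{i_m}),$$
$$U_{n,v}f=\sum V_{i_1}\cdots V_{i_m}f(X_{i_1},\dots,X_{i_m}).$$
We use $U_n$ also for kernels of other orders, and $P_n$ for the empirical measure.

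**Definition 2.1.** The Bayesian bootstrapped U-process and the Dirichlet U-process over $\mathcal F$ are, respectively,
$$D_nf=\sqrt n\,(U_{n,z}-U_n)(f-U_nf),\qquad D_{n,v}f=\sqrt n\,(U_{n,v}-U_n)f .$$

Let $F_k(x_1,\dots,x_k)$ be the integral of $F$ over its last $m-k$ arguments.

**Condition 1.** $PF_k^{2k/(2k-1)}<\infty$ for $k=1,\dots,m$.

By Jensen's inequality this follows from $PF_1^2+PF^{4/3}<\infty$, and hence from $PF^2<\infty$. We assume Condition 1 and delete from $S$ the null set on which $F_1=\infty$.

Put $f_{(1)}(x)=Ef(x,X_2,\dots,X_m)$ and $\mathcal F_{(1)}=\{f_{(1)}:f\in\mathcal F\}$. Let $B_P$ be the centered Gaussian process on $\mathcal F$ with covariance $m^2\operatorname{Cov}(f_{(1)}(X_1),f'_{(1)}(X_1))$. Convergence to $B_P$ means weak convergence in $\ell^\infty(\mathcal F)$, and includes the assertion that $B_P$ has a tight version. We write $\xrightarrow{d^*}$ for such convergence conditionally on $\mathbf X$. We say that $\mathcal F$ *satisfies the CLT* if $\sqrt n(U_n-P)$ converges to $B_P$. The remainder of the Hájek projection is
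$$R_nf=\sqrt n\,\{U_nf-Pf-m(P_n-P)f_{(1)}\}.$$

Let $\mathcal A_n$ be the set of measurable $\alpha:S\to R$ with $P\alpha^2\le1$ and $|\alpha|\le\sqrt n$. Define
$$\partial_\alpha f(x_2,\dots,x_m)=\int\alpha(x)f(x,x_2,\dots,x_m)\,P(dx),\qquad \sigma_n=\sup_{\alpha\in\mathcal A_n}E\sup_{f\in\mathcal F}|(U_n-P)\partial_\alpha f|.$$
Thus $\sigma_n$ is a rate in the uniform law of large numbers for kernels of order $m-1$. It carries no factor $\sqrt n$.

**Condition 2.** $\sum_{l\ge m}\exp(-\epsilon/\sigma_{2^l}^2)<\infty$ for every $\epsilon>0$, where $\exp(-\epsilon/0)=0$.

This holds, for instance, if $\sigma_n\sqrt{\log\log n}\to0$.

**Theorem 2.1.** *Let $\mathcal F$ be countable and satisfy Condition 1. The following are equivalent.*

(i) *$D_n\xrightarrow{d^*}B_P$ for almost all $\mathbf X$.*

(ii) *$D_{n,v}\xrightarrow{d^*}B_P$ for almost all $\mathbf X$.*

(iii) *$\mathcal F$ satisfies the CLT and Condition 2.*

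(iv) *$\mathcal F_{(1)}$ is $P$-Donsker and $\|R_n\|\to0$ almost surely.*

With slightly more than a second moment, Condition 2 becomes a rate for the natural estimate $\hat f_n(x)=U_nf(x,\cdot)$ of $f_{(1)}(x)$. Put
$$\Delta_n=E\sup_{f\in\mathcal F}\|\hat f_n-f_{(1)}\|_{L_2(P)}.$$

**Corollary 1.** *Let $\mathcal F$ be countable with $P\{F^2\log\log(F+e^e)\}<\infty$. Then (i)–(iv) hold if and only if $\mathcal F$ satisfies the CLT and $\Delta_n\sqrt{\log\log n}\to0$.*

We say that $\mathcal F$ is of *VC type* if, for some $A\ge e$, its covering numbers satisfy $N(u\|F\|_{L_2(Q)},\mathcal F,L_2(Q))\le(A/u)^A$ for all $0<u\le1$ and all finitely supported probability measures $Q$. VC-subgraph classes have this property.

**Corollary 2.** *Let $\mathcal F$ be countable and satisfy Condition 1. Then (i)–(iv) hold if either* (a) *$\mathcal F$ is of VC type, or* (b) *$\mathcal F$ is $P^m$-Donsker as a class of functions on $S^m$.*

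Part (a) is Zhang's (2001) result with $PF^2<\infty$ weakened to Condition 1. Part (b) covers the classes with a square integrable envelope and a finite uniform or bracketing entropy integral.

**Remark 1.** By dominated convergence, the results extend to classes whose members are pointwise limits of sequences from one countable subclass. Zhang uses a different measurability convention, permissibility, which we do not treat. He also centers $f$ in $D_n$ at its empirical integral. We use $U_nf$, which does not involve the values of $f$ on diagonals. The two versions are asymptotically equivalent whenever the difference of the centerings tends to zero uniformly over $\mathcal F$ almost surely. The process $D_{n,v}$ is the same as his.

## 3. Hypothesis Testing and Counterexamples

### 3.1. A test with kernels of infinite variance

Suppose $P_0$ has a bounded density on $R^d$, and consider testing $H_0:P=P_0$ through Riesz energies. Let $f_s(x,y)=|x-y|^{-s}$ for $x\ne y$ and $f_s(x,x)=0$, where $s$ runs over the rationals in $[0,s_0]$ and $s_0<3d/4$. The test statistic is $\sup_s\sqrt n|U_nf_s-P_0f_s|$.

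Off the diagonal, this class is a monotone image of a subset of a one-dimensional vector space, so it is of VC type with envelope $F=1+f_{s_0}$. Under $H_0$, $F_1$ is bounded and $PF^{4/3}<\infty$. By Corollary 2(a), the test statistic converges in law to $\|B_P\|$, and so does $\|D_{n,v}\|$ conditionally on almost every sample. When $s_0\ge d/2$ we have $PF^2=\infty$, so results requiring a square integrable envelope do not apply.

### 3.2. The central limit theorem is not sufficient

Let $P$ be uniform on $[0,1]$, and let $r_0,r_1,\dots$ be the Rademacher functions, which are independent symmetric signs under $P$. Given $1\ge\lambda_1\ge\lambda_2\ge\cdots\to0$, define
$$f_j(x,y)=r_0(x)+r_0(y)+\lambda_j\{r_0(x)r_j(y)+r_j(x)r_0(y)\},\qquad j\ge1 .$$
These kernels are non-degenerate and bounded by $4$.

**Proposition 1.** *The class $\{f_j\}$ always satisfies the CLT. It satisfies (i)–(iv) if and only if $\lambda_j^2\log\log\log j\to0$.*

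The reason is that $D_nf_j$ contains the product of $\sqrt nP_nr_0$ and $\lambda_jn^{-1}\sum_i(Z_i-1)r_j(X_i)$. The first factor is bounded in probability, but it is of order $\sqrt{\log\log n}$ infinitely often. The second tends to zero uniformly in $j$, but it may do so arbitrarily slowly.

### 3.3. The exponent of the envelope

The exponent $2m/(2m-1)$ that Condition 1 imposes on $F=F_m$ cannot be lowered in Corollary 2(a).

**Proposition 2.** *For each $m\ge2$ there is a single kernel $f$ with the following properties. The envelope $F=|f|$ satisfies the requirements of Condition 1 for $k<m$, and $PF^p<\infty$ for all $0<p<2m/(2m-1)$. Yet for almost every $\mathbf X$, $D_nf$ does not converge conditionally to $B_Pf$.*

## 4. Proofs of Main Results

A *kernel* now means a map $h=(h_f)_{f\in\mathcal F}$ from $S^k$ to $\ell^\infty(\mathcal F)$ with measurable coordinates. Integrals are taken coordinatewise. The positive constants $C,c$ do not depend on $n$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L_p(P)$ and $L_2(P)$, $E_Z$ integrates out the weights, and $\varepsilon_i$ are independent random signs. We use five published results, in addition to standard inequalities.

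**(A)** If $\mathcal G$ is $P$-Donsker and $P\sup_{\mathcal G}|g-Pg|^2<\infty$, then $n^{-1/2}\sum_{i\le n}(Z_i-1)(\delta_{X_i}-P)$ converges conditionally to the $P$-Brownian bridge in $\ell^\infty(\mathcal G)$ for almost all $\mathbf X$ (van der Vaart and Wellner (1996, Theorem 2.9.7)).

**(B)** Let $Y_i$ be independent centered vectors in a separable Banach space, with finite third moments. Suppose $\sum_iE\phi(Y_i)^2\le\Lambda^2$ for all linear functionals $\phi$ of norm at most one. Then, for $t>0$,
$$\mathbf P\Big(\Big\|\sum Y_i\Big\|\ge2E\Big\|\sum Y_i\Big\|+t\Big)\le e^{-t^2/(3\Lambda^2)}+Ct^{-3}\sum E\|Y_i\|^3,$$
with $C$ universal (Einmahl and Li (2008, Section 3)).

**(C)** If $t_1,\dots,t_M\in R^n$ have mutual Euclidean distances at least $a$ and coordinates bounded in modulus by $b$, then $E\max_j\sum_i\varepsilon_it_{ji}\ge c\min(a\sqrt{\log M},a^2/b)$, with $c$ universal (Talagrand (1993); see also Bednorz and Latała (2014, Section 2)).

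**(D)** If $p$ is a polynomial of degree at most $m$ in $Z_1,\dots,Z_n$ with coefficients in a Banach space, then $E\|p\|^2\le C_m(E\|p\|)^2$ (Carbery and Wright (2001)). By the Paley–Zygmund inequality, a sequence of such polynomials that tends to zero in probability also does so in $L_2$.

**(E)** If $\mathcal F$ is of VC type and $PF^2<\infty$, the Hoeffding projections $\pi_kf$ satisfy $E\sup_f|U_n\pi_kf|^2\le C(A,m)\,n^{-k}PF_k^2$ for $1\le k\le m\le n$ (Chen and Kato (2020, Section 5)).

Call $n$ *dyadic* if it is a power of two, and let $\sum'$ denote summation over dyadic $n$. A nonnegative sequence $(a_n)$ is *admissible* if $\sum'\exp(-\epsilon/a_n^2)<\infty$ for all $\epsilon>0$. Only large dyadic $n$ matter for this property.

**Lemma 1.** (a) *Admissibility is preserved by sums, constant multiples, domination, and the shifts $n\mapsto2n$ and $n\mapsto n/2$. It holds if $\sum'a_n^q<\infty$ for some $q>0$, or if $a_n\sqrt{\log\log n}\to0$. A nonincreasing admissible sequence satisfies $a_n\sqrt{\log\log n}\to0$.*

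(b) *If $(a_n)$ is admissible and $0<\theta<1$, then $\sum_{0\le j\le\log_2n}\theta^ja_{n/2^j}$ is admissible.*

**Proof.** For a nonincreasing admissible sequence, $l\exp(-\epsilon/a_{2^l}^2)$ is bounded for each $\epsilon$. This gives the last claim of (a), and the others are immediate.

The sum in (b) is at most $C\max_j\theta^{j/2}a_{n/2^j}$. If $a$ is a term of the sequence and $\bar a$ is its supremum over dyadic $n$, then
$$\exp(-\epsilon\theta^{-j}/a^2)\le\exp\{-\epsilon(\theta^{-j}-1)/\bar a^2\}\exp(-\epsilon/a^2).$$
Sum over $n$ and then over $j$. ∎

Take $m$ independent copies $(X_i^j,Z_i^j)_{i\ge1}$ of $(X_i,Z_i)_{i\ge1}$. We call the $j$th copy *sample $j$* and write $P_n^j$ for its empirical measure. For a kernel $h$ of order $k\le m$, put
$$\bar U_nh=P_n^1\cdots P_n^kh,\qquad e_n(h)=E\|\bar U_nh\|.$$
We regard $h^z=z_1\cdots z_kh$ and $h^\xi=(z_1-1)h$ as kernels in the pairs $(x_i,z_i)$, so that $U_{n,z}h=U_nh^z$.

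Let $h$ be symmetric, and let $\Sigma(A)$ be its sum over all $k$-tuples of distinct observations with indices in $A$. For disjoint $A_1,\dots,A_k$, inclusion–exclusion gives
$$k!\sum_{A_1\times\cdots\times A_k}h=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}\,\Sigma\Big(\bigcup_{j\in J}A_j\Big).\tag{4.1}$$
If $P\|h\|<\infty$, then $\|U_nh\|$ is a reverse submartingale. Doob's inequality gives
$$\mathbf P\Big(\sup_{N\ge n}\sqrt n\|U_Nh\|>2\epsilon\Big)\le\epsilon^{-1}E(\sqrt n\|U_nh\|-\epsilon)_+.$$
Consequently $\sqrt n\|U_nh\|\to0$ along all integers, almost surely and in mean, provided that
$${\sum}'E(\sqrt n\|U_nh\|-\epsilon)_+<\infty\quad\text{for all }\epsilon>0.\tag{4.2}$$

The next lemma combines Hoeffding's (1963) averaging with the usual multiplier arguments; compare Ledoux and Talagrand (1991, Chapter 10) and Han (2022).

**Lemma 2.** *Let $h$ be a symmetric kernel of order $k$ with $P\|h\|<\infty$.*

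(a) *$E\|P^1_{n_1}\cdots P^k_{n_k}h\|$ is nonincreasing in each $n_j$. For $\Phi$ convex and nondecreasing and $N\ge kn$, $E\Phi(\|U_Nh\|)\le E\Phi(\|\bar U_nh\|)$. For $n\ge k$, $e_n(h)\le C_kE\|U_nh\|$.*

(b) *$e_n(h^z)\le(k/n)\sum_{b=1}^ne_b(h)$.*

(c) *$e_n(h-Ph)\le4k\,e_n(h^\xi)\le4k\,e_n(h^z-h)$.*

**Proof.** (a) An empirical measure is the average of the empirical measures of its subsamples of a given size. Likewise, $U_Nh$ is an average of copies of $\bar U_nh$, formed from $k$ disjoint blocks of size $n$. Jensen's inequality gives the first two claims, and (4.1) gives the third.

(b) Order the weights as $Z_{(1)}\ge\dots\ge Z_{(n)}$, and put $Z_{(n+1)}=0$. Let $P_{(b)}$ be the empirical measure of the observations carrying the $b$ largest weights. Then
$$n^{-1}\sum_iZ_i\delta_{X_i}=\sum_b\omega_bP_{(b)},\qquad\omega_b=\frac bn(Z_{(b)}-Z_{(b+1)}),\qquad E\omega_b=\frac1n.$$
Apply this to each sample and condition on the weights. By (a), $e_n(h^z)\le n^{-k}\sum_{b_1,\dots,b_k\le n}e_{\min b_j}(h)$. At most $kn^{k-1}$ tuples have a given minimum.

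(c) The second inequality follows by integrating out the weights of samples $2,\dots,k$. For the first, telescope $P_n^1\cdots P_n^k-P^k$. Jensen's inequality and symmetry give
$$e_n(h-Ph)\le kE\|(P_n^1-P)y\|,\qquad y(x)=P_n^2\cdots P_n^kh(x,\cdot).$$
If $Z_i'$ are independent copies of the $Z_i$, then $Z_i-Z_i'$ is symmetric and $E|Z_i-Z_i'|=1$. Writing $y_i=y(X_i^1)$, we obtain
$$E\Big\|\sum(y_i-Py)\Big\|\le2E\Big\|\sum\varepsilon_iy_i\Big\|\le2E\Big\|\sum(Z_i-Z_i')y_i\Big\|\le4E\Big\|\sum(Z_i-1)y_i\Big\|.\qquad∎$$

We now truncate. Let $G_n$ be the set of $x\in S^m$ such that $F_{|I|}(x_I)\le n^{|I|-1/2}$ for every nonempty $I\subset\{1,\dots,m\}$. Write $h^{[n]}=h1_{G_n}$, and let $F_k^{[n]}$ be the integral of $F^{[n]}$ over its last $m-k$ arguments. Put
$$\Gamma_n(x)=P_n^2\cdots P_n^mF^{[n]}(x,\cdot),\qquad\Gamma_n'(x,y)=P_n^3\cdots P_n^mF^{[n]}(x,y,\cdot).$$

**Lemma 3.** *Under Condition 1 there are $\eta_n>0$ with $\sum'\eta_n<\infty$ such that, for dyadic $n$,*
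$$\sqrt n\,P(F-F^{[n]})\le\eta_n,\qquad\sum_{k=2}^mn^{1-k}P(F_k^{[n]})^2\le\eta_n,\tag{4.3}$$
$$EP\Gamma_n^2\le C,\qquad EP\Gamma_n^3\le\sqrt n\,\eta_n,\qquad EP(\Gamma_n')^2\le n\eta_n.\tag{4.4}$$
*Moreover, let $\|h\|\le F$ and $u_f(x)=P_n^2\cdots P_n^mh_f^{[n]}(x,\cdot)$. For nonrandom $v\in L_2(P)$,*
$$\operatorname{Var}\big(\sqrt n\|\bar U_nh^{[n]}\|\big)\le C,\quad\operatorname{Var}\big(\sup_f\|u_f\|_2\big)\le C\eta_n,\quad\operatorname{Var}\big(\sup_f|\langle v,u_f\rangle|\big)\le C\eta_n\|v\|_2^2.\tag{4.5}$$

**Proof.** We have
$$P(F-F^{[n]})\le\sum_k\tbinom mkP\big(F_k1\{F_k>n^{k-1/2}\}\big),\qquad F_k^{[n]}\le F_k1\{F_k\le n^{k-1/2}\}.$$
For i.i.d. $Y_i\ge0$ and $q=2,3$, Rosenthal's inequality gives $E(n^{-1}\sum Y_i)^q\le C\{(EY_1)^q+n^{1-q}EY_1^q\}$. Applying it to one sample at a time yields
$$EP\Gamma_n^q\le C\sum_{k=1}^mn^{(1-q)(k-1)}P(F_k^{[n]})^q,\qquad EP(\Gamma_n')^2\le C\sum_{k=2}^mn^{2-k}P(F_k^{[n]})^2.$$
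For $y>0$, each of the geometric sums
$${\sum}'\sqrt n\,y1\{y>n^{k-1/2}\},\qquad{\sum}'n^{3/2-2k}y^31\{y\le n^{k-1/2}\},\qquad{\sum}'n^{1-k}y^21\{y\le n^{k-1/2}\}$$
is at most $Cy^{2k/(2k-1)}$, the last one for $k\ge2$. Taking $y=F_k$ and integrating proves (4.3) and (4.4).

Now replace one observation $y$ by an independent copy $y'$, and form $\Gamma_n,\Gamma_n'$ from the other samples involved. The first variable in (4.5) changes by at most $n^{-1/2}\{\Gamma_n(y)+\Gamma_n(y')\}$. Each $u_f$ changes in $L_2(P)$ by at most $n^{-1}\|\Gamma_n'(\cdot,y)+\Gamma_n'(\cdot,y')\|_2$. The Efron–Stein inequality and (4.4) give (4.5). ∎

From now on, let
$$h=(f-Pf)_{f\in\mathcal F},\qquad\psi=(f_{(1)}-Pf)_{f\in\mathcal F},\qquad g(x_1,\dots,x_m)=h(x_1,\dots,x_m)-\sum_k\psi(x_k).$$
Then $R_n=\sqrt nU_ng$. Both $g$ and $g^z$ vanish when integrated over any $m-1$ of their arguments. Each of $h$, $g$, $g^z$ and $h^z-h$ has an envelope satisfying Condition 1. For example, $F+\sum_kF_1(x_k)+(m+1)PF$ serves for $g$, and its product with $z_1\cdots z_m$ serves for $g^z$.

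**Lemma 4.** *If $\mathcal F$ is of VC type and satisfies Condition 1, then $\|R_n\|\to0$ almost surely and in mean. In particular, under Condition 1 alone, every coordinate of $\sqrt nU_ng$ and of $\sqrt nU_ng^z$ tends to zero in both senses.*

**Proof.** The truncated class is of VC type with envelope $F^{[n]}$ and the same $A$. Since $R_nf=\sqrt n\sum_{k\ge2}\binom mkU_n\pi_kf$, (E) and (4.3) give
$$E\sup_f|R_nf^{[n]}|^2\le C\eta_n,\qquad E\sup_f|R_n(f-f^{[n]})|\le C\eta_n.$$
Hence (4.2) holds for $g$. The last claim is the case of a class with one member. ∎

Put $L_n=mn^{-1/2}\sum_{i\le n}(Z_i-1)\psi(X_i)$.

**Lemma 5.** *Assume Condition 1. If $\mathcal F_{(1)}$ is $P$-Donsker and $\|U_nh\|\to0$ almost surely, then for almost all $\mathbf X$ we have $L_n\xrightarrow{d^*}B_P$ and*
$$\|D_n-L_n-\sqrt nU_n(g^z-g)\|\to0\quad\text{in }\mathbf P(\cdot\mid\mathbf X)\text{-probability}.$$

**Proof.** The first claim is (A). Next,
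$$D_n=\sqrt nU_n(h^z-h)-\sqrt n(U_{n,z}1-1)\,U_nh,\tag{4.6}$$
and $\sqrt n(U_{n,z}1-1)$ is bounded in $L_2$. So the last term is negligible.

Let $c_{n,i}$ be the average of the products of $m-1$ distinct weights other than $Z_i$. Then
$$\sqrt nU_n(h^z-h)-L_n-\sqrt nU_n(g^z-g)=mn^{-1/2}\sum_i(c_{n,i}-1)Z_i\psi(X_i).$$
Let $\bar Z$ be the mean of $Z_1,\dots,Z_n$. Since $\max_iZ_i=O_{\mathbf P}(\log n)$ and $\sum_iZ_i^2=O_{\mathbf P}(n)$, we have $\max_i|c_{n,i}-\bar Z^{m-1}|=O_{\mathbf P}(n^{-1}\log n)$. The right side therefore has norm at most
$$m\sqrt n\,|\bar Z^{m-1}-1|\,\big\|P_n\psi+L_n/(m\sqrt n)\big\|+O_{\mathbf P}(n^{-1/2}\log^2n)\,P_n\|\psi\|.$$
This is negligible because, almost surely, $\|P_n\psi\|\to0$ and $P_n\|\psi\|$ is bounded. ∎

The first assertion of the next lemma is a version, under Condition 1, of a characterization due to Arcones and Giné (1993).

**Lemma 6.** *Under Condition 1, $\mathcal F$ satisfies the CLT if and only if*
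$$\mathcal F_{(1)}\text{ is }P\text{-Donsker}\quad\text{and}\quad a_n:=\sqrt n\,e_n(g)\to0.\tag{4.7}$$
*Statement (i) of Theorem 2.1 also implies (4.7).*

**Proof.** If (4.7) holds, then $E\|R_n\|\to0$ by Lemma 2(a), and the CLT follows.

Conversely, assume the CLT or (i). By monotonicity, it suffices to estimate expectations along dyadic $n$. As $B_P$ is tight, there are maps $p_r:\mathcal F\to\mathcal F$ of finite range such that $\|B_P-\Pi_rB_P\|\to0$ almost surely, where $(\Pi_ry)(f)=y(p_rf)$.

Let $q$ be either $h$ or $h^z-h$, and suppose $Y_n=\sqrt nU_nq$ is bounded in probability. By (4.1), so is $\sqrt n\|\bar U_nq\|$. Apply Lemma 3 with an envelope of $q$. The variable $\sqrt n\|\bar U_nq^{[n]}\|$ differs from $\sqrt n\|\bar U_nq\|$ by $o(1)$ in $L_1$ and has bounded variance, so it is bounded in $L_2$. Thus $\sqrt n\|\bar U_nq\|$ is uniformly integrable. Suppose in addition that
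$$\lim_r\limsup_n\mathbf P(\|Y_n-\Pi_rY_n\|>\epsilon)=0\quad\text{for all }\epsilon>0.\tag{4.8}$$
This property passes to $\sqrt n\bar U_nq$ by (4.1), and uniform integrability gives
$$\lim_r\limsup_n\sqrt n\,e_n(q-\Pi_rq)=0.\tag{4.9}$$
Under the CLT, this proves (4.9) for $q=h$.

Under (i), the portmanteau theorem and Fatou's lemma show that, unconditionally, $D_n$ is bounded in probability and satisfies (4.8). By (4.6), $\sqrt nU_n(h^z-h)$ is bounded in probability. Hence $\sqrt ne_n(h^z-h)$ is bounded, and Lemma 2(a),(c) give $E\|U_nh\|\to0$. Using (4.6) again, $\sqrt nU_n(h^z-h)$ satisfies (4.8). So (4.9) holds for $q=h^z-h$, and then for $q=h$ by Lemma 2(c).

In either case, integrating out samples $2,\dots,m$ shows that (4.9) holds with $\psi$ in place of $q$. Therefore $\mathcal F_{(1)}$ is Donsker, and (4.9) holds for $g$ by the triangle inequality. Finally, $\sqrt ne_n(\Pi_rg)\to0$ for each $r$, by Lemmas 4 and 2(a). ∎

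Define $s_n=\sup_{\alpha\in\mathcal A_n}e_n(\partial_\alpha g)$. Direct calculation gives
$$U_n\partial_\alpha g_f=(U_n-P)\partial_\alpha f-(m-1)(P\alpha)P_n\psi_f.$$
Fix a dyadic $K\ge4m$. If $\mathcal F_{(1)}$ is Donsker, then $E\|P_n\psi\|=O(n^{-1/2})$. Lemma 2(a) and the inclusion $\mathcal A_{Kn}\subset\sqrt K\mathcal A_n$ then yield $s_n\le C(\sigma_n+n^{-1/2})$ and $\sigma_{Kn}\le C(s_n+n^{-1/2})$. Hence
$$\text{under (4.7), Condition 2 holds if and only if }(s_n)\text{ is admissible.}\tag{4.10}$$

In Lemmas 7–9, $F$ denotes an envelope of $g$ satisfying Condition 1, and truncation refers to this envelope. These lemmas use only the symmetry of $g$, the existence of this envelope, and the fact that $g$ vanishes when integrated over $m-1$ arguments. So they apply to $g^z$ as well. Put
$$u_f(x)=P_n^2\cdots P_n^mg_f^{[n]}(x,\cdot),\qquad W_n=\sup_f\|u_f\|_2,\qquad w_n=(EW_n^2)^{1/2}.$$
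By (4.4), $w_n$ is bounded along dyadic $n$.

**Lemma 7.** *If $a_n\to0$ and $(s_n)$ is admissible, then $(w_n)$ is admissible.*

**Proof.** Let $n$ be dyadic and so large that $\eta_n\le1/4$. Let $(u_f')$ be an independent copy of $(u_f)$, and put $Q_n=E\sup_f|\langle u_f,u_f'\rangle|$.

*Step 1: reduction to two independent copies.* Let $N=Kn$. Define $\tilde W$ like $W_N$, but with the kernel $g^{[n]}$ in place of $g^{[N]}$. Then $|W_N-\tilde W|\le\|\tilde\Gamma\|_2$, where
$$\tilde\Gamma(x)=P_N^2\cdots P_N^m(F1_{G_N\setminus G_n})(x,\cdot)\le\Gamma_N(x).$$
By the Cauchy–Schwarz inequality, (4.3) and (4.4),
$$E(W_N-\tilde W)^2\le(EP\tilde\Gamma)^{1/2}(EP\Gamma_N^3)^{1/2}\le C(\eta_n+\eta_N).\tag{4.11}$$

Split the first $N$ observations of each of samples $2,\dots,m$ into $K$ blocks of size $n$. A choice $t\in\{1,\dots,K\}^{m-1}$ of one block from each sample gives a copy $(u_f^t)$ of $(u_f)$, and
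$$\tilde W^2=\sup_fK^{-2(m-1)}\sum_{t,t'}\langle u_f^t,u_f^{t'}\rangle.$$
The proportion of pairs $(t,t')$ that agree in some coordinate is at most $(m-1)/K\le1/4$. For all other pairs the two copies are independent. Therefore
$$E\tilde W^2\le w_n^2/4+Q_n.\tag{4.12}$$

*Step 2: a small net for one copy.* Put $\tau=\eta_n^{1/2}$ and $v_f=u_f1\{\Gamma_n\le\tau\sqrt n\}$. Then $|v_f|\le\tau\sqrt n$, and
$$E\sup_f\|u_f-v_f\|_2^2\le EP\Gamma_n^3/(\tau\sqrt n)\le\tau.$$
Condition on samples $2,\dots,m$, and let $\gamma$ be the conditional expectation of $\sup_f|n^{-1/2}\sum_{i\le n}\varepsilon_iv_f(X_i^1)|$. Contraction and desymmetrization give
$$E\gamma\le C\sqrt n\,e_n(g^{[n]})\le C(a_n+\eta_n).$$
With a large universal constant $C_0\ge10$, set
$$M=\lceil\eta_n^{-1/2}\rceil,\qquad\delta=C_0\big(\gamma/\sqrt{\log M}+\tau\sqrt{\log M}\big).$$

Suppose that $M$ of the functions $v_f$ have mutual $L_2(P)$ distances greater than $\delta$. For any two of them, $v$ and $v'$, we have $(v-v')^2\le4\tau^2n$. By Chernoff's lower tail bound, the event $P_n^1(v-v')^2\le\delta^2/2$ has conditional probability at most $\exp\{-\delta^2/(32\tau^2)\}\le M^{-3}$. So, with conditional probability at least $1/2$, the $M$ vectors $(n^{-1/2}v(X_i^1))_{i\le n}$ are $\delta/\sqrt2$-separated. Their coordinates are bounded by $\tau$. By (C),
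$$\gamma\ge c\min(\delta\sqrt{\log M},\delta^2/\tau)=c\,\delta\sqrt{\log M},$$
which is impossible when $C_0>1/c$. Hence $\{v_f\}$ contains a $\delta$-net $\mathcal V$ with fewer than $M$ elements.

*Step 3: testing the other copy on the net.* Put $\rho(v)=\sup_f|\langle v,u_f'\rangle|$, and let $E'$ integrate over $(u_f')$. For $v\in\mathcal V$ we have $\|v\|_2\le W_n$ and $v/(W_n+\tau)\in\mathcal A_n$. By (4.3), $e_n(\partial_\alpha g^{[n]})\le s_n+\eta_n$ for $\alpha\in\mathcal A_n$. Thus $E'\rho(v)\le(W_n+\tau)(s_n+\eta_n)$, and (4.5) gives
$$E'\max_{v\in\mathcal V}\rho(v)\le(W_n+\tau)(s_n+\eta_n)+CW_n\sqrt{M\eta_n}.$$
Also,
$$\sup_f|\langle u_f,u_f'\rangle|\le\max_{v\in\mathcal V}\rho(v)+\big(\delta+\sup_f\|u_f-v_f\|_2\big)\sup_f\|u_f'\|_2.$$
Taking $E'$ and then the remaining expectation, we get
$$Q_n\le w_nc_n+c_n^2,\qquad c_n=C\Big(s_n+\eta_n^{1/4}+\frac{a_n}{\sqrt{\log(1/\eta_n)}}\Big).\tag{4.13}$$
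The sequence $(c_n)$ is admissible. For its last term, the series to be checked is $\sum'\eta_n^{\epsilon/a_n^2}$, which converges because $a_n\to0$.

*Step 4: iteration.* By (4.12) and (4.13), $E\tilde W^2\le(w_n/2+c_n)^2$. Together with (4.11), this gives
$$w_{Kn}\le w_n/2+c_n+C(\eta_n+\eta_{Kn})^{1/2}.$$
Iterating bounds $w_n$ by a constant times a negative power of $n$, plus a sum of the kind in Lemma 1(b). ∎

**Lemma 8.** *If $a_n\to0$ and $(s_n)$ is admissible, then $\sqrt n\|U_ng\|\to0$ almost surely.*

**Proof.** For dyadic $n$, let $T_0=\sqrt n\|\bar U_ng^{[n]}\|$, and let $T_j$ be $T_0$ integrated over samples $1,\dots,j$. Fix $1\le j\le m$ and condition on samples $j+1,\dots,m$. Then
$$T_{j-1}=\Big\|n^{-1/2}\sum_{i\le n}y(X_i^j)\Big\|_*,\qquad y(x)=\Big(\prod_{k\ne j}P_n^k\Big)g^{[n]}(x,\cdot),$$
where $\|\cdot\|_*$ is the norm $\|\cdot\|$ integrated over samples $1,\dots,j-1$. By Jensen's inequality, $\sqrt n\|Py\|_*\le T_j$. So the centered normalized sum has expected norm at most $2T_j$.

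Let $\Lambda$ be the copy of $W_n$ formed from the samples other than $j$, integrated over samples $1,\dots,j-1$. Every linear functional $\phi$ of norm at most one for $\|\cdot\|_*$ satisfies
$$\|\phi(y)\|_2\le\sup_{\|\alpha\|_2\le1}\|P(\alpha y)\|_*\le\Lambda.$$
Apply (B), integrate the tail over $t>\epsilon$, and use (4.4) for the third moments. This gives
$$E(T_{j-1}-5T_j-\epsilon)_+\le EH(\Lambda)+C\epsilon^{-2}\eta_n,\qquad H(x)=\int_\epsilon^\infty e^{-t^2/(3x^2)}\,dt.$$
Here (B) is applied first to finite subclasses of $\mathcal F$, for which $y$ takes values in a separable $L_1$ space. The bound passes to the limit.

The function $H$ is increasing, and $H(x)\le C\epsilon^{-1}x^2e^{-\epsilon^2/(3x^2)}$. We have $E\Lambda\le w_n$, and $\operatorname{Var}\Lambda\le\operatorname{Var}W_n\le C\eta_n$ by (4.5). Hence
$$EH(\Lambda)\le H(2w_n)+EH(2|\Lambda-E\Lambda|)\le H(2w_n)+C\epsilon^{-1}\eta_n,$$
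which is summable over dyadic $n$ by Lemma 7. Now
$$T_0\le\sum_{j=1}^m5^{j-1}(T_{j-1}-5T_j)_++5^mT_m,\qquad T_m\le a_n+\eta_n\to0.$$
So $\sum'E(T_0-\epsilon)_+<\infty$ for every $\epsilon>0$. By (4.3), the same holds for $\sqrt n\|\bar U_ng\|$. Lemma 2(a), with $N=Kn$, then gives (4.2) for $g$. ∎

**Lemma 9.** *If $\sqrt n\|U_ng\|\to0$ almost surely, or if $\sqrt nE_Z\|U_n(g^z-g)\|\to0$ almost surely, then $(s_n)$ is admissible.*

**Proof.** In the first case let $q=g$ and $\theta_i=1$. In the second let $q=g^z-g$ and $\theta_i=Z_i^1-1$. In both cases $E|\theta_i|\le1$.

*Step 1: independent blocks.* Fix $(b_1,\dots,b_m)\in\{1,2\}^m$. For dyadic $n$, let $A_j$ index the first $b_jn$ observations of sample $j$. For each nonempty $J$, the sets $\bigcup_{j\in J}A_j$ increase with $n$, so they are initial segments of a single i.i.d. sequence. The hypothesis applies to that sequence. By (4.1),
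$$E_Z\Big\|\sum_{A_1\times\cdots\times A_m}q\Big\|=o(n^{m-1/2})\quad\text{almost surely}.$$
An alternating sum over $(b_1,\dots,b_m)$ gives the same bound for the sum over $\{n+1,\dots,2n\}^m$. These last sums are independent for distinct dyadic $n$. By the Borel–Cantelli lemma, $\sum'\mathbf P(\sqrt nE_Z\|\bar U_nq\|>\epsilon)<\infty$ for all $\epsilon>0$.

Define
$$\zeta(x)=n^{-1}\sum_{i\le n}\theta_iP_n^3\cdots P_n^mg^{[n]}(X_i^1,x,\cdot),\qquad Y_n=E_Z\Big\|n^{-1/2}\sum_{i\le n}\zeta(X_i^2)\Big\|.$$
Integrating out the weights of samples $2,\dots,m$ and using (4.3), we find that $p_n=\mathbf P(Y_n>\epsilon)$ satisfies $\sum'p_n<\infty$. The proof of (4.5) shows that $\operatorname{Var}Y_n\le C$, so $EY_n^2\le C$. Let $\bar Y_n$ be the conditional expectation of $Y_n$ given sample 2. Then
$$\mathbf P(\bar Y_n>2\epsilon)\le\epsilon^{-1}E(Y_n-\epsilon)_+\le C\epsilon^{-1}p_n^{1/2}.\tag{4.14}$$

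*Step 2: a scalar minorant.* Choose $\alpha\in\mathcal A_n$ with $e_n(\partial_\alpha g)\ge s_n/2$. Since $P\partial_\alpha g=0$, (4.3) and, in the second case, Lemma 2(c) give
$$E\|P(\alpha\zeta)\|\ge s_n/(8m)-\eta_n.$$
Select $f^*\in\mathcal F$ and a sign $\varsigma$, both measurable functions of $P(\alpha\zeta)$, such that $\varsigma P(\alpha\zeta_{f^*})\ge\|P(\alpha\zeta)\|/2$. They are independent of sample 2. The nonrandom function $\varphi(x)=E\{\varsigma\zeta_{f^*}(x)\}$ satisfies
$$\|\varphi\|_2\ge\frac{s_n}{16m}-\eta_n,\qquad P|\varphi|^3\le P(F_1^{[n]})^3\le\sqrt n\,\eta_n,\qquad\Big|n^{-1/2}\sum_{i\le n}\varphi(X_i^2)\Big|\le\bar Y_n.$$
The last inequality implies $|P\varphi|\le Cn^{-1/2}$. It therefore suffices to show that the standard deviations $\nu_n$ of $\varphi(X_1)$ form an admissible sequence.

If $\nu_n>\eta_n^{1/6}$, the Berry–Esseen theorem and (4.14) give
$$c\exp(-4\epsilon^2/\nu_n^2)\le\mathbf P\{N(0,1)>2\epsilon/\nu_n\}\le C\epsilon^{-1}p_n^{1/2}+C\eta_n^{1/2}.$$
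Here we use the tail on the side of the sign of $P\varphi$. Thus, for every dyadic $n$,
$$\exp(-8\epsilon^2/\nu_n^2)\le C(\epsilon^{-2}p_n+\eta_n)+\exp(-8\epsilon^2\eta_n^{-1/3}).$$
The right side is summable, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2.1.** *(i)⇔(ii).* Put $\kappa_n=\{n!/(n-m)!\}(\sum_{i\le n}Z_i)^{-m}$, so that $\kappa_n\to1$ almost surely. We have
$$D_{n,v}f=\kappa_nD_nf+(D_{n,v}1)\,U_nf,\qquad E|D_{n,v}1|\le\sqrt n\tbinom m2E\sum_iV_i^2=O(n^{-1/2}).$$
Since $\sup_f|U_nf|\le U_nF$ is almost surely bounded, Slutsky's lemma gives the equivalence.

*(iii)⇒(iv).* Combine Lemma 6, (4.10) and Lemma 8.

*(iv)⇒(iii).* The CLT is immediate. Condition 2 follows from Lemma 6, Lemma 9 and (4.10).

*(iii)⇒(i).* We check the hypotheses of Lemma 8 for $g^z$. By Lemma 2(b),
$$\sqrt n\,e_n(g^z)\le mn^{-1/2}\sum_{b\le n}a_b/\sqrt b\to0.$$
Let $n$ be dyadic, and let $\beta(x,z)$ satisfy $E\beta(X_1,Z_1)^2\le1$ and $|\beta|\le\sqrt n$. Then $\partial_\beta(g^z)=(\partial_\alpha g)^z$, where $\alpha(x)=E\{Z_1\beta(x,Z_1)\}$. We have $P\alpha^2\le2$ and $|\alpha|\le\sqrt n$, so $\{b/(2n)\}^{1/2}\alpha\in\mathcal A_b$ for $b\le n$. Grouping the terms of Lemma 2(b) into dyadic ranges gives
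$$e_n(\partial_\beta(g^z))\le C\sum_{0\le j\le\log_2n}2^{-j/2}s_{n/2^j}.$$
The right side does not depend on $\beta$, and it is admissible by (4.10) and Lemma 1(b).

Lemma 8, applied to $g$ and to $g^z$, shows that $\sqrt n\|U_n(g^z-g)\|\to0$ almost surely. By Fubini's theorem, this also holds conditionally on almost every $\mathbf X$. By (4.7), the reverse submartingale $\|U_nh\|$ tends to zero in mean, and hence almost surely. Lemma 5 now gives (i).

*(i)⇒(iii).* Lemma 6 gives (4.7) and the CLT, so Lemma 5 applies as above. For almost all $\mathbf X$, both $D_n$ and $L_n$ are conditionally asymptotically tight. So, therefore, is $\sqrt nU_n(g^z-g)$. Its coordinates tend to zero by Lemma 4 and Fubini's theorem, so its norm tends to zero in conditional probability. By (D), $\sqrt nE_Z\|U_n(g^z-g)\|\to0$ almost surely. Lemma 9 and (4.10) give Condition 2. ∎

**Proof of Corollary 1.** The Cauchy–Schwarz inequality gives $\sigma_n\le\Delta_n$, which proves sufficiency.

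Conversely, assume (iii). Then $(w_n)$ is admissible by Lemma 7. The function $t^2\log\log(t+e^e)$ is comparable to a convex function. Hence the moment assumption passes to the envelope of $g$, again denoted by $F$, and to $F^*(x)=\max_IF_{|I|}(x_I)$. Since $F\le F^*$ and $G_n^c\subset\{F^*>\sqrt n\}$, we have $P(F^21_{G_n^c})=o(1/\log\log n)$.

Now $\hat f_n(x)-f_{(1)}(x)=U_ng_f(x,\cdot)+(m-1)P_n\psi_f$. The averaging argument of Lemma 2(a) applies to the norm $\sup_f\|\cdot\|_2$. It shows that $\Delta_n$ is nonincreasing and that
$$\Delta_{Kn}\le w_n+\{P(F^21_{G_n^c})\}^{1/2}+Cn^{-1/2}.$$
So $(\Delta_n)$ is admissible, and Lemma 1(a) gives the required rate. ∎

**Proof of Corollary 2.** (a) Let $Q$ be finitely supported on $S$. Jensen's inequality gives $\|f_{(1)}-f'_{(1)}\|_{L_2(Q)}\le\|f-f'\|_{L_2(Q\times P^{m-1})}$. So, for each constant $t$, the first projections of the bounded class $\{f1\{F\le t\}\}$ have polynomial uniform covering numbers and form a Donsker class.

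To treat the remaining part, apply (E) with $k=1$ to the class $\{f1\{t<F\le t'\}\}$ and let $t'\to\infty$. By Fatou's lemma,
$$nE\sup_f\big|(P_n-P)(f1\{F>t\})_{(1)}\big|^2\le C\,P\big\{(F1\{F>t\})_{(1)}\big\}^2.$$
The right side tends to zero as $t\to\infty$, because $PF_1^2<\infty$. Hence $\mathcal F_{(1)}$ is Donsker, and Lemma 4 gives (iv).

(b) Let $Y_i=(Y_{i1},\dots,Y_{im})$, $i\le b=\lfloor n/m\rfloor$, be i.i.d. with law $P^m$. The measure $U_n$ is an average of copies of their empirical measure. A Donsker class is asymptotically equicontinuous in mean (van der Vaart and Wellner (1996, Section 2.3)), and this property passes to $\sqrt n(U_n-P)$ by Jensen's inequality. Lemma 4 gives finite-dimensional convergence, so the CLT holds.

Let $\tau=\eta_n^{1/2}$. Split $\alpha\in\mathcal A_n$ into $\alpha'=\alpha1\{|\alpha|\le\tau\sqrt n\}$ and $\alpha''=\alpha-\alpha'$. Averaging, Jensen's inequality, symmetrization and contraction give
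$$E\sup_f|(U_n-P)\partial_{\alpha'}f|\le\frac2bE\sup_f\Big|\sum_{i\le b}\varepsilon_i\alpha'(Y_{i1})f(Y_i)\Big|\le\frac{2\tau\sqrt n}bE\sup_f\Big|\sum_{i\le b}\varepsilon_if(Y_i)\Big|\le C\tau.$$
Also $\|\alpha''\|_{3/2}\le(\tau\sqrt n)^{-1/3}$. By (4.3), (4.4) and Hölder's inequality,
$$E\sup_f|(U_n-P)\partial_{\alpha''}f|\le2P(|\alpha''|F_1)\le2\eta_n+2\|\alpha''\|_{3/2}\|F_1^{[n]}\|_3\le2\eta_n+2\eta_n^{1/6}.$$
So $\sigma_n\le C\eta_n^{1/6}$ for dyadic $n$, and (iii) holds. ∎

**Proof of Proposition 1.** Every $f_j$ has mean zero and first projection $r_0$. Put $\beta_n=E\sup_j\lambda_j|P_nr_j|$. Independence of the two samples gives $a_n\le2\beta_n$. For $f=f_j$,
$$\hat f_n(x)-f_{(1)}(x)=\{1+\lambda_jr_j(x)\}P_nr_0+\lambda_jr_0(x)P_nr_j,$$
so $|\Delta_n-\beta_n|\le2n^{-1/2}$.

With probability at least $1-e^{-1}$, some $j\le2^n$ has $P_nr_j=1$. On the other hand, $E\max_{j\le N}|P_nr_j|\le\{2\log(2N)/n\}^{1/2}$. Taking $N=2^{\lceil\sqrt n\rceil}$, we obtain
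$$\tfrac12\lambda_{2^n}\le\beta_n\le\lambda_N+Cn^{-1/4}.$$
Thus $\beta_n\to0$, and Lemma 6 gives the CLT. Both $\log\log\log2^n$ and $\log\log\log N$ are asymptotic to $\log\log n$. Since $(\lambda_j)$ is monotone, $\Delta_n\sqrt{\log\log n}\to0$ if and only if $\lambda_j^2\log\log\log j\to0$. Corollary 1 completes the proof. ∎

**Proof of Proposition 2.** Let $P$ be uniform on $[0,1]$, and take disjoint intervals $I_r$ of lengths $r^{-1/m}2^{-r}$, $r\ge1$. Let $\chi_r$ equal $1$ on one half of $I_r$, $-1$ on the other half, and $0$ elsewhere. Put
$$f(x_1,\dots,x_m)=\sum_r2^{r(m-1/2)}\chi_r(x_1)\cdots\chi_r(x_m).$$
Then $PF^p=\sum_rr^{-1}2^{r\{p(m-1/2)-m\}}$, which is finite for $p<2m/(2m-1)$. For $k<m$,
$$PF_k^{2k/(2k-1)}=\sum_rr^{-\frac km-\frac{m-k}m\cdot\frac{2k}{2k-1}}<\infty.$$
Also $f_{(1)}=0$, so $B_Pf=0$ and $U_nf\to0$ almost surely.

Consider the events that at least $m$ of the $X_i$, $2^{r-1}<i\le2^r$, fall in $I_r$. They are independent and have probabilities at least $c/r$ for large $r$. So almost surely infinitely many occur. When the $r$th occurs and $n=2^r$, some tuple has $|f(X_{i_1},\dots,X_{i_m})|=n^{m-1/2}$.

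Expand $D_nf$ in the orthonormal products of the variables $Z_i-1$. The coefficient of $\prod_k(Z_{i_k}-1)$ is
$$\sqrt n\binom nm^{-1}\{f(X_{i_1},\dots,X_{i_m})-U_nf\},$$
and its modulus tends to $m!$ along these $n$. Hence $E_Z(D_nf)^2\ge1$ infinitely often. By (D), $D_nf$ does not tend to zero in conditional probability. ∎
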